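# Label-Free Training of Physics-Informed Deep Inverse Operator Networks Can Fail at Every Width for Darcy Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-Informed Deep Inverse Operator Networks (PI-DIONs) learn inverse operators without labels by expanding the solution and the unknown coefficient in one shared trunk. Their error guarantee was left open for Darcy flow. We show that, with the original unregularized loss and no limit on hidden layer sizes, no such guarantee holds even for the best of the near-optimal networks. For any $\eta\in(0,1)$ and $\Gamma>1$, we construct a distribution of permeabilities for the original Darcy equation on which every network whose loss is within a factor $\Gamma$ of optimal has mean relative error at least $1-\eta$. Predicting zero has error $1$. The same distribution works for every trunk width and all loss weights. The bound persists, with errors measured on the grid, for polynomially many samples and random grid points. Yet the inverse operator is Hölder continuous on the support, the optimal loss decays exponentially in the width, and supervised training of the same architecture converges exponentially. The example is a worst case, and its constants are large.

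## 1 Introduction

Operator networks such as DeepONet (Lu et al., 2021) replace repeated PDE solves by a single trained map. Physics-informed variants (Wang et al., 2021) train this map on the equation instead of on labels. This is especially attractive for inverse problems, where the label is the very quantity that cannot be measured.

Cho & Son (2025) introduced PI-DIONs for this purpose. For two linear source problems, they state that a small loss implies a small prediction error, and they expect an extension to other problems that have a stability estimate. Their third benchmark, the recovery of a permeability in Darcy flow, has no such theorem. It also has their largest gap between unsupervised and supervised errors, 8.10% against 3.45%.

One obstruction is classical. Finely laminated media can imitate the pressure of a quite different medium, so minimizing sequences in coefficient problems may oscillate (Murat, 1977; Kohn & Vogelius, 1987). Stability estimates therefore assume a bound on derivatives of the coefficient (Bonito et al., 2017); see Cen et al. (2025) for their use with neural networks. With exact data, however, this obstruction only produces *some* bad approximate minimizers. The true coefficient is still a minimizer, and a training algorithm might select it.

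Other negative results leave the same possibility open. The lower bound of Lanthaler et al. (2022) for DeepONets is a spectral tail, which vanishes as the trunk widens. Mukherjee & Roy (2023) bound the width needed to fit noisy labels. Doumèche et al. (2023) and Subedi & Tewari (2026) exhibit failures away from the training points. To our knowledge, no earlier result shows that *all* near-minimizers of a label-free inverse operator loss are inaccurate at *all* widths. Our contributions are the following.

- We prove such a result for Darcy flow, with relative error at least $1-\eta$ (Theorem 1). It rules out any remedy that consists only of a wider trunk, different loss weights, or a better choice among near-minimizers.
- We extend it to the discrete loss with $O(p^2\log p)$ samples and $O(p)$ random grid points, where $p$ is the width and errors are measured on the grid (Theorem 2).
- We identify the mechanism: three trunk functions suffice to imitate the permeabilities of any finite number of layered media (Proposition 1). We also show that the same example is stable and can be learned with labels (Proposition 2).

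## 2 Physics-Informed Deep Inverse Operator Networks for Darcy flow

Let $\Omega=(0,1)^2$ and $f(x)=100x_1(1-x_1)x_2(1-x_2)$. The benchmark of Cho & Son (2025, Section 4.3) is to recover $\sigma$ from the solution $u$ of

$$-\nabla\cdot(\sigma\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

The permeability is drawn from a distribution $\mu$. A *model of width $p$* consists of a trunk $t\in C^2(\overline\Omega;\mathbb R^p)$ and two branch maps $b,b'$ with values in $\mathbb R^p$. It predicts

$$\hat u=b(u)\cdot t,\qquad \hat z=b'(u)\cdot t,\qquad \hat\sigma=\Psi(\hat z).$$

Throughout, $\Psi$ is fixed. It is either the identity, as in the definition of PI-DIONs, or the sigmoid $1/(1+e^{-z})$, as in their Darcy experiment. We call $\hat z$ the logit.

For a probability measure $m$ on $\Omega$, write $\|\cdot\|_m$ for the norm of $L^2(m)$. Unless stated otherwise, $m$ is Lebesgue measure. The continuous loss is $\mathcal L=\lambda_1\mathcal L_{physics}+\lambda_2\mathcal L_{data}$, where $\lambda_1,\lambda_2>0$ and

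$$\mathcal L_{physics}=\mathbb E_\mu\Big[\|\nabla\cdot(\hat\sigma\nabla\hat u)+f\|^2_{L^2(\Omega)}+\|\hat u\|^2_{L^2(\partial\Omega)}\Big],\qquad \mathcal L_{data}=\mathbb E_\mu\|\hat u-u\|_m^2 .$$

The discrete loss replaces $\mu$ by $N$ samples, $m$ by the empirical measure of $L$ grid points, and the two physics integrals by averages over collocation points. In both cases the test error is

$$\mathrm{Err}_m=\mathbb E_\mu\frac{\|\hat\sigma-\sigma\|_m}{\|\sigma\|_m}.$$

A model is *neural* if its trunk and branches are tanh networks, of any size, and its branches read finitely many point values of $u$. In the discrete case these are the grid values. For a compact interval $I$, a class $\mathcal C$ of models of width $p$ is *$I$-rich* if it contains every neural model of that width whose logits on $\operatorname{supp}\mu$ take values in $I$. Examples are the class of all models, the class of all neural models, and either class under a constraint $\hat z\in I'$ with $I'\supset I$.

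A *$\Gamma$-minimizer* is a model in $\mathcal C$ with $\mathcal L\le\Gamma\inf_{\mathcal C}\mathcal L$.

## 3 Limits of stability estimates in the operator learning framework

We first show that the physics loss can be satisfied with very few trunk functions. We then state the lower bounds, and finally compare them with supervised training. All proofs are in Appendix A.

### 3.1 Layered media

**Informal statement.** The trunk is a budget shared by pressures and permeabilities. Only the pressures are compared with data. If the equation can be satisfied with three permeability functions, then near-optimal training spends almost the whole budget on pressures. The few remaining functions cannot describe many unrelated permeabilities.

Let $h$ solve (1) with $\sigma\equiv1$. The sine coefficients of $f$ are $O(k^{-3}l^{-3})$, so $h$ extends to a function in $C^2(\mathbb R^2)$. It is positive, nonconstant and real-analytic in $\Omega$. Fix $\nu>0$ and put $\theta=\nu h$. For a smooth positive function $\rho$ on $\mathbb R$, define

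$$\sigma=\frac1{\rho(\theta)},\qquad u=\mathcal P[\rho]:=\frac1\nu\int_0^{\theta}\rho(s)\,ds. \tag{2}$$

Then $\sigma\nabla u=\nabla h$, so this pair solves (1). The next result is an application of classical lamination. Its point is that the dimension does not depend on the number of media.

**Proposition 1.** *Let $Q\ge4$, and let $\rho_1,\dots,\rho_Q:\mathbb R\to[2,R]$ be smooth. There is a compact interval $I_0$, on which $\Psi>0$, with the following property. For every $\varepsilon>0$ there are smooth functions $\xi_1,\xi_2$ on $\mathbb R$ and $I_0$-valued functions $z_1,\dots,z_Q\in\operatorname{span}\{1,\xi_1,\xi_2\}$ such that*

$$\big\|\mathcal P[1/\Psi(z_e)]-\mathcal P[\rho_e]\big\|_\infty\le\varepsilon\qquad(1\le e\le Q).$$

Thus the loss on these $Q$ samples has infimum zero at width $Q+3$. The universal approximation argument of Cho & Son (2025) uses width $2Q$. Width $Q$ is necessary when the pressures are linearly independent.

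### 3.2 Lower bounds for all near-minimizers

**Theorem 1.** *Let $\eta\in(0,1)$ and $\Gamma>1$. There are a distribution $\mu$, a compact interval $I$ on which $\Psi>0$, and a constant $C$ with the following properties. The support of $\mu$ is compact in $C^2(\overline\Omega)$ and consists of functions with values in $(0,1)$. For every width $p\ge1$, all $\lambda_1,\lambda_2>0$ and every $I$-rich class, $\Gamma$-minimizers of the continuous loss exist, and each of them satisfies*

$$\mathrm{Err}_m\ge1-\eta .$$

*Moreover, $\inf\mathcal L\le C\lambda_22^{-p}$ for $p\ge4$.*

The distribution consists of $Q$ common media and an infinite sequence of rare media, each oscillating at its own scale. The rare media absorb every additional trunk function. Up to a small error, a near-minimizer therefore has at most seven directions beyond those dictated by the pressures. Consequently, any eight predicted logits have a linear combination whose sign is essentially determined by pressure values. We arrange that pressure values at a random point are almost independent of the common permeabilities there. A count of sign patterns then bounds the correlation between predictions and truth. Since only signs are used, the logits need not be bounded.

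**Theorem 2.** *Let $\eta,\Gamma,\mu,I$ be as in Theorem 1. There is a constant $C$ such that the following holds for all $p\ge1$ and $\delta\in(0,1)$. Draw $N$ independent samples from $\mu$ and $L$ independent uniform grid points in $\Omega$, where*

$$N\ge Cp^2\log(2p/\delta),\qquad L\ge C\big(p+\log(1/\delta)\big).$$

*Let $m$ be the empirical measure of the grid. With probability at least $1-\delta$, for all collocation points, all weights and every $I$-rich class, $\Gamma$-minimizers of the discrete loss exist, and each satisfies $\mathrm{Err}_m\ge1-\eta$.*

### 3.3 Stability and supervised training

The supervised loss of Cho & Son (2025) is $\mathcal L+\lambda_2\mathcal L_s$. Its continuous version uses $\mathcal L_s=\mathbb E_\mu\|\hat\sigma-\sigma\|_{L^2(\Omega)}^2$.

**Proposition 2.** *For the distribution and interval of Theorem 1, there are constants $C,p_0$ such that:*

1. *Any $\sigma,\sigma'\in\operatorname{supp}\mu$, with pressures $u,u'$, satisfy $\|\sigma-\sigma'\|_\infty\le C\|u-u'\|_{L^2(\Omega)}^{3/4}$.*
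2. *For $p\ge p_0$, all weights and every $I$-rich class, each $\Gamma$-minimizer of the continuous supervised loss satisfies $\mathrm{Err}_m\le C2^{-p}$.*

**Remark 1.** Stability of the inverse problem on the support of $\mu$ therefore does not yield a guarantee for PI-DIONs. No estimate $\mathrm{Err}_m\le\omega(\mathcal L)+o_{p\to\infty}(1)$ with $\omega(0+)=0$ holds for this distribution. This remains true if $\omega$ depends on $\mu$ and the estimate is required of only one $\Gamma$-minimizer at each width.

## 4 Discussion

On our example, the label-free loss prefers a wrong permeability to the right one, because the wrong one leaves more trunk functions for fitting pressures. A general consistency theorem for Darcy flow must therefore change the loss, restrict the models or the distribution, or stop short of near-optimality. Penalizing derivatives of $\hat\sigma$ is a natural candidate.

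The frequencies and constants in the construction are very large, and we do not claim that this mechanism causes the gap observed with Gaussian random fields. The laminates are uniformly elliptic in $p$, but they take lower values than the true media, so a constraint to the exact range of $\mu$ is not covered. The proof also uses the shared trunk. Whether two separate trunks of equal width can fail in the same way remains open.

## 5 Reproducibility Statement

No numerical computation is used. Appendix A contains the construction and all proofs.

## A Proof of theorems

Write $g=1/\Psi$ on the set where $\Psi>0$, and $\{s\}$ for the fractional part of $s$.

### A.1 Proof of Proposition 1

For $s\in\mathbb R$ and $y\in[Q/2,QR]^Q$, define

$$\mathcal T_s(y)_e=Q\rho_e(s)-\sum_{i\ne e}g\big(g^{-1}(y_i)+\Lambda(e-i)^2\big).$$

The summands are positive. As $\Lambda\to\infty$, they tend uniformly to $g(+\infty)\in\{0,1\}$, and their derivatives in $y$ tend uniformly to zero. Fix $\Lambda$ so large that every summand is at most $3/2$ and $\mathcal T_s$ is $\frac12$-Lipschitz in the maximum norm. Then $\mathcal T_s$ maps the cube into itself, and its fixed point $y(s)$ is continuous in $s$. With $\zeta_i=g^{-1}(y_i)$, we obtain

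$$\frac1Q\sum_{i=1}^Qg\big(\zeta_i(s)+\Lambda(e-i)^2\big)=\rho_e(s). \tag{3}$$

All arguments of $g$ here lie in a fixed compact interval $I_0$ on which $\Psi>0$.

For an integer $k$, put $\iota(s)=1+\lfloor Q\{ks\}\rfloor$ and

$$z_e=\zeta_\iota+\Lambda(e-\iota)^2=\xi_1-2\Lambda e\,\xi_2+\Lambda e^2,\qquad \xi_1=\zeta_\iota+\Lambda\iota^2,\quad\xi_2=\iota .$$

As $k\to\infty$, the indicator of $\{\iota=i\}$ converges weak-$*$ to $1/Q$. By (3), $g(z_e)$ converges weak-$*$ to $\rho_e$. The primitives are uniformly Lipschitz, so they converge uniformly on the bounded range of $\theta$. Fix $k$ for which the error in $\mathcal P$ is at most $\varepsilon/2$.

Finally, mollify $\xi_1$ and $\xi_2$ with the same nonnegative kernel. This mollifies each $z_e$ and keeps its values in $I_0$. By bounded convergence, a narrow kernel adds an error of at most $\varepsilon/2$. ∎

### A.2 Construction of the distribution

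**Parameters.** Set $\alpha=\eta/7$ and $\beta=\alpha^3/4$. Choose an integer $Q\ge8$ with $4\log(Q+1)\le\beta^2Q$, and put $T=\binom Q8$. We then choose, in this order, a small $\kappa>0$, a large integer $R$ and a large $\nu$. Only finitely many conditions are imposed, and none depends on $p$. They include

$$4/R^2\le\beta,\qquad 400\,\Gamma/R\le\kappa^2\beta/T. \tag{4}$$

**Common media.** Let $\chi(s)=\mathbf 1[\{s\}<\alpha]$. Let $S$ be the 1-periodic function that rises linearly from $-1$ to $1$ on $[0,\alpha]$ and falls linearly back to $-1$ on $[\alpha,1]$. For $U$ uniform on $[0,1]$, conditioning on either interval shows that

$$S(U)\text{ is uniform on }[-1,1]\text{ and independent of }\chi(U). \tag{5}$$

Let $\tilde\chi,\tilde S$ be the mollifications of $\chi,S$ by a nonnegative kernel supported in $[-1/R,1/R]$. Then $\tilde S'=2(\tilde\chi-\alpha)/(\alpha(1-\alpha))$. For $1\le e\le Q$, define

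$$\rho_e(s)=R-(R-2)\tilde\chi(R^es),\qquad\sigma_e=1/\rho_e(\theta),\qquad X_e=\chi(R^e\theta).$$

We say that $\sigma_e$ has *level* $e$ and *profile* $\tilde S(R^e\theta)$. We give it mass $\pi_e=(1-\alpha)/Q$.

**Rare media.** These come in pairs, in which the logit of each medium supplies the pressure of the other. Let $z_0=\Psi^{-1}(1/2)$ and

$$F(s)=\frac{g(z_0+s)-2}{g'(z_0)}=s+O(s^2).$$

Consider the system $A'=-F(\varepsilon B)/\varepsilon$, $B'=F(\varepsilon A)/\varepsilon$, started at $(1,0)$. It depends analytically on $\varepsilon$ and is a rotation at $\varepsilon=0$. For small $\varepsilon$, the implicit function theorem gives a time $\omega=2\pi+O(\varepsilon)$ at which the orbit meets $B=0$ near $(1,0)$. The quantity $\int_0^{\varepsilon A}F+\int_0^{\varepsilon B}F$ is conserved and is strictly increasing in $A$ near $A=1$. Hence the orbit closes.

For $j>Q$, take $\varepsilon_j=R^{-3j}$ and rescale time. We obtain analytic 1-periodic functions with

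$$\varepsilon_jA_j'=-\omega_jF(\varepsilon_jB_j),\qquad\varepsilon_jB_j'=\omega_jF(\varepsilon_jA_j), \tag{6}$$

and $(A_j,B_j)(s)=(\cos2\pi s,\sin2\pi s)+O(\varepsilon_j)$ uniformly. Level $j$ contains two media:

- $\Psi\big(z_0+\varepsilon_jA_j(R^j\theta)\big)$, with profile $B_j(R^j\theta)$;
- $\Psi\big(z_0+\varepsilon_jB_j(R^j\theta)\big)$, with profile $A_j(R^j\theta)$.

Each has mass $\pi_j=\alpha/\big(2(j-Q)(j-Q+1)\big)$. The masses sum to one, and this defines $\mu$.

For large $R$, the rare media take values in $[1/3,2/3]$. By (6), the first two derivatives of $A_j,B_j$ are uniformly bounded. Since $\varepsilon_jR^{2j}\to0$, the rare media converge to $1/2$ in $C^2(\overline\Omega)$. Thus the support is compact.

**Pressures.** By (2), the formula for $\tilde S'$, and (6), a medium of level $j$ with profile $\varphi$ has pressure

$$u=\bar\rho_jh\pm a_j\big(\varphi-\varphi|_{\partial\Omega}\big),\qquad|\varphi|\le2. \tag{7}$$

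Here $\varphi|_{\partial\Omega}$ is a constant, and

$$(\bar\rho_j,a_j)=\begin{cases}\Big(R-(R-2)\alpha,\ \dfrac{(R-2)\alpha(1-\alpha)}{2\nu R^j}\Big),&j\le Q,\\[3mm]\Big(2,\ \dfrac{|g'(z_0)|}{\omega_j\nu R^{4j}}\Big),&j>Q.\end{cases}$$

Put $E_j=\pi_ja_j^2$. For large $R$, independently of $\nu$, the sequence $a_j$ decreases and

$$E_{j+1}\le E_j/R\qquad(j\ge1). \tag{8}$$

List the profiles as $\varphi_1,\varphi_2,\dots$ in order of level, and let

$$\mathcal W_n=\Big\{\sum_{i\le n}c_i\varphi_i:\ \sum_{i\le n}c_i^2=1\Big\}.$$

### A.3 Pressure values are almost independent of the common media

The near independence of lacunary dilates is classical (Kac, 1946). We need the following uniform version.

**Definition 1.** A probability measure $m$ on $\Omega$ is *$(n,\beta)$-regular* if:

- **(R1)** $m(|w-y|\le\kappa)\le\beta/T$ for all $w\in\mathcal W_n$ and $y\in\mathbb R$.
- **(R2)** For any list of at most $T$ functions $w_l\in\mathcal W_n$, put $X=(X_e)_{e\le Q}$ and $Z=(\mathbf 1[w_l>0])_l$. The law of $(X,Z)$ under $m$ is within total variation distance $\beta$ of the law of some pair $(X^\circ,Z^\circ)$, where $X^\circ$ has independent Bernoulli$(\alpha)$ coordinates and is independent of $Z^\circ$.
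- **(R3)** $m\big(\tilde\chi(R^e\theta)\ne X_e\big)\le\beta$ for all $e\le Q$.

**Lemma 1.** *The parameters can be chosen so that Lebesgue measure is $(n,\beta/2)$-regular for every $n$.*

*Proof.* All the functions involved depend only on $\{\theta\}$. Suppose first that $\{\theta\}$ is uniform.

*Coupling.* Put $s_j=\{R^j\theta\}$. The digits $k_j=\lfloor Rs_j\rfloor$ are independent and uniform. Take further independent uniform variables $Y_j\in[0,1]$, and set $U_j=(k_j+Y_j)/R$. The $U_j$ are independent and uniform, and $|U_j-s_j|\le1/R$.

Group the terms of $w\in\mathcal W_n$ by level. This gives

$$\Big|w-\sum_jr_j\psi_j(s_j)\Big|\le C_1/R,\qquad r_j\ge0,\quad\sum_jr_j^2=1,$$

where $\psi_j=\pm S$ for $j\le Q$, $\psi_j$ is a shift of $\cos2\pi s$ for $j>Q$, and $C_1$ depends only on $\alpha,Q,\Psi$. Let $\ell=\ell(\alpha)$ be a common Lipschitz constant of the $\psi_j$. Define

$$w^\circ=\sum_jr_j\psi_j(U_j),\qquad\Delta_j=\psi_j(s_j)-\psi_j(U_j).$$

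Each $\Delta_j$ has mean zero and is bounded by $\ell/R$. For $i<j$, truncating $s_i$ to its digits $k_i,\dots,k_{j-1}$ changes $\Delta_i$ by at most $\ell R^{i-j}$ and makes it independent of $\Delta_j$. Hence $|\mathbb E\Delta_i\Delta_j|\le\ell^2R^{i-j-1}$. The absolute row sums of this covariance matrix are at most $5\ell^2/R^2$. Therefore

$$\mathbb E|w-w^\circ|^2\le C_2/R^2,\qquad C_2=C_2(\alpha,Q,\Psi). \tag{9}$$

*Small intervals.* We claim that $\mathbb P(|w^\circ-y|\le2\kappa)\le C_3\kappa^{1/3}$ for an absolute constant $C_3$. Each $\psi_j(U_j)$ has the uniform or the arcsine law on $[-1,1]$. If some $r_j\ge\kappa^{1/3}$, conditioning on the other terms gives the bound $C(\kappa/r_j)^{1/2}\le C\kappa^{1/3}$.

Otherwise we use the Berry–Esseen theorem (Feller, 1971). For a sum of independent centered variables with variance $v$, it bounds the distance from the Gaussian distribution function by $Cv^{-3/2}$ times the sum of the third absolute moments. Here $v\ge1/3$, and that sum is at most $\sum r_j^3\le\kappa^{1/3}$. The claim follows.

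Choose $\kappa$ with $C_3\kappa^{1/3}\le\beta/(8T)$. By (9), for large $R$, the event

$$\{|w^\circ-y|\le2\kappa\}\cup\{|w-w^\circ|\ge\kappa\}$$

has probability at most $\beta/(6T)$. Outside it, $|w-y|>\kappa$, and $w-y$ has the sign of $w^\circ-y$. This gives (R1) with $\beta/6$.

*Independence.* Set $X_e^\circ=\chi(U_e)$ and $Z_l^\circ=\mathbf 1[w_l^\circ>0]$. By (5), $X^\circ$ is independent of $Z^\circ$. We have $\mathbb P(Z\ne Z^\circ)\le\beta/6$ and $\mathbb P(X\ne X^\circ)\le Q/R$. The event in (R3) has probability at most $4/R$. For large $R$, (R2) and (R3) therefore hold with $\beta/3$.

*Removing uniformity.* Since $\nabla h\ne0$ almost everywhere, the law of $h$ has a density $q$. The density of $\{\nu h\}$ is $\nu^{-1}\sum_kq((s+k)/\nu)$. It tends to $1$ in $L^1(0,1)$ as $\nu\to\infty$. Indeed, this is a Riemann sum when $q$ is continuous with compact support, and the operation is an $L^1$ contraction. Choose $\nu$ so that the total variation distance from the uniform law is at most $\beta/(6T)$. ∎

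### A.4 Counting sign patterns

The next proof adapts the standard argument that a linear dependence forbids a sign pattern (Dudley, 1978).

**Lemma 2.** *Let $m$ be $(n,\beta)$-regular. Let $V$ be a vector space of continuous functions containing $v_1,\dots,v_n$ with*

$$\sum_{i\le n}\|v_i-\varphi_i\|_m^2\le\kappa^2\beta/T.$$

*Then the $v_i$ are linearly independent. If moreover $\dim V\le n+7$, then all $z_1,\dots,z_Q\in V$ satisfy*

$$\sum_{e\le Q}\int\mathbf 1[z_e>0]\,(X_e-\alpha)\,dm\le4\beta Q .$$

*Proof.* For a unit vector $c$, put $v_c=\sum c_iv_i$ and $w_c=\sum c_i\varphi_i$. The Cauchy–Schwarz and Markov inequalities give $m(|v_c-w_c|\ge\kappa)\le\beta/T$. By (R1),

$$v_cw_c>0\quad\text{outside a set of measure at most }2\beta/T<1. \tag{10}$$

In particular $v_c\ne0$, which proves independence.

Now suppose $\dim V\le n+7$. For each eight-element set $D\subset\{1,\dots,Q\}$, there is a nonzero $\gamma\in\mathbb R^D$ for which

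$$H_D=\sum_{e\in D}\gamma_ez_e\in\operatorname{span}\{v_1,\dots,v_n\}.$$

Either $H_D\equiv0$, or $H_D$ is a positive multiple of some $v_c$. In the second case put $w_D=w_c$. Let $Z$ be the vector of the indicators $\mathbf 1[w_D>0]$.

Write $s(x)=(\mathbf 1[z_e(x)>0])_{e\le Q}$. Consider the patterns $P^\pm=(\mathbf 1[\pm\gamma_e>0])_{e\in D}$. If $s(x)|_D=P^\pm$, then $\pm H_D(x)\ge0$, with strict inequality when $P^\pm\ne0$. Consequently:

- where $H_D>0$, the pattern $P^-$ cannot occur;
- where $H_D<0$, the pattern $P^+$ cannot occur;
- if $H_D\equiv0$, a nonzero one of $P^+,P^-$ occurs nowhere.

Apply (10) to all $D$. Outside a set of measure at most $2\beta$, the value of $Z(x)$ specifies, on every $D$, a pattern that $s(x)$ avoids. Let $\mathcal S(Z)\subset\{0,1\}^Q$ be the set of vectors avoiding all these patterns. It shatters no eight-element set, so the Sauer–Shelah lemma (Sauer, 1972) gives

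$$|\mathcal S(Z)|\le\sum_{i\le7}\binom Qi\le(Q+1)^7 .$$

Define

$$G(X,Z)=\max_{s\in\mathcal S(Z)\cup\{0\}}\sum_es_e(X_e-\alpha)\in[0,Q].$$

Conditionally on $Z^\circ$, each sum $\sum_es_e(X_e^\circ-\alpha)$ is centered and sub-Gaussian with variance factor $Q/4$. The expected maximum of $M$ such variables is at most $\sqrt{(Q/2)\log M}$ (Boucheron et al., 2013, Chapter 2). Hence

$$\mathbb E\,G(X^\circ,Z^\circ)\le\sqrt{4Q\log(Q+1)}\le\beta Q.$$

By (R2), $\int G(X,Z)\,dm\le2\beta Q$. The exceptional set contributes at most another $2\beta Q$. ∎

**Lemma 3.** *Assume all the hypotheses of Lemma 2, and that $1\in V$. If the predicted logits $\hat z_e$ of the common media belong to $V$, then $\mathrm{Err}_m\ge1-\eta$.*

*Proof.* Let $y_e$ be $2\hat\sigma_e$ clipped to $[0,1]$. Its gain over the zero prediction is

$$\begin{aligned}d_e:=\|X_e\|_m^2-\|y_e-X_e\|_m^2&=2\int_0^1\!\!\int\mathbf 1[y_e>r](X_e-r)\,dm\,dr\\&\le\alpha^2+2\int_0^1\!\!\int\mathbf 1[y_e>r](X_e-\alpha)\,dm\,dr .\end{aligned}$$

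For each $r\in(0,1)$, apply Lemma 2 with $z_e=\hat z_e-\Psi^{-1}(r/2)$ if $d_e>0$, and $z_e=-1$ otherwise. This yields

$$\frac1Q\sum_e(d_e)_+\le\alpha^2+8\beta\le2\alpha^2. \tag{11}$$

By (R2), $\|X_e\|_m^2\ge\alpha-\beta\ge\alpha/2$. Clipping does not increase the distance to $X_e$, so

$$\frac{\|2\hat\sigma_e-X_e\|_m}{\|X_e\|_m}\ge\Big(1-\frac{d_e}{\|X_e\|_m^2}\Big)^{1/2}\ge1-\frac{2(d_e)_+}\alpha .$$

By (R3) and (4),

$$\|2\sigma_e-X_e\|_m^2\le4/R^2+\beta\le2\beta\le\alpha^2\|X_e\|_m^2.$$

Since $(y-\alpha)/(1+\alpha)\ge y-2\alpha$ for $y\le1$, the triangle inequality gives

$$\frac{\|\hat\sigma_e-\sigma_e\|_m}{\|\sigma_e\|_m}\ge1-\frac{2(d_e)_+}\alpha-2\alpha .$$

By (11), the average over $e$ is at least $1-6\alpha$. The common media have total mass $1-\alpha$, so $\mathrm{Err}_m\ge1-7\alpha=1-\eta$. ∎

### A.5 Proof of Theorem 1

For $p\ge4$, let $J\ge0$ be the largest integer such that the number $n$ of media of level at most $J$ satisfies $n\le p-4$. For $p<4$, put $J=n=0$. Each level has at most two media, so in all cases

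$$p\le n+5. \tag{12}$$

Call these $n$ media *retained*, and set $\tau_p=200E_{J+1}$.

To cover Theorem 2 as well, we let the loss be averaged over a distribution $\mu'$ on the media. Call $(\mu',m)$ *admissible at width $p$* if $m$ is $(n,\beta)$-regular and

$$\mu'(\{\sigma\})\ge\tfrac12\mu(\{\sigma\})\ \text{ for retained }\sigma,\qquad\sum_{j>J}\mu'(\text{level }j)\,a_j^2\le8E_{J+1}. \tag{13}$$

For $\mu'=\mu$, the sum is at most $4E_{J+1}$ by (8). By Lemma 1, $\mu$ with Lebesgue measure is admissible at every width.

**Step 1: a model with small loss.** Let $p\ge4$. Apply Proposition 1 to $\rho_1,\dots,\rho_Q$. Use the following $n+4\le p$ trunk functions:

- $1$, $h$, $\xi_1(\theta)$ and $\xi_2(\theta)$;
- $\mathcal P[g(z_e)]$ for each retained common medium;
- the profile of each retained rare medium.

For a retained common medium, predict $\hat u=\mathcal P[g(z_e)]$ and $\hat z=z_e(\theta)$. For a retained rare medium, predict the true pair. This is possible because both profiles of its level are in the trunk. For any other medium, of level $j$, predict $\hat u=\bar\rho_jh$ and $\hat\sigma=1/\bar\rho_j$. At the limit point $\sigma\equiv1/2$, predict $(2h,1/2)$.

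Every prediction has the form (2), so the residual and the boundary values vanish identically. By (7) and (13),

$$\mathcal L_{data}\le\varepsilon^2+16\cdot8E_{J+1}<\tau_p$$

for small $\varepsilon$. Fix a compact interval $I$, on which $\Psi>0$, whose interior contains $I_0$ and $\Psi^{-1}([1/R,2/3])$. It does not depend on $p$, and all the logits above lie in a compact subset of its interior.

**Step 2: neural realization.** The pressures of $\operatorname{supp}\mu$ form a compact subset of $C(\overline\Omega)$ whose only accumulation point is $2h$. They are distinct, because $\sigma\nabla u=\nabla h$. The branch maps of Step 1 are constant near $2h$. Hence they partition the pressures into finitely many compact sets, on each of which both maps are constant.

The pressures are uniformly Lipschitz, so a fine finite grid separates these sets. The branch maps are then continuous functions of the grid values. Tanh networks approximate continuous functions uniformly on compact sets, and functions in $C^2(\mathbb R^2)$ in the norm of $C^2(\overline\Omega)$ (Hornik, 1991). We thus obtain neural models with logits in $I$, with $\mathcal L_{data}\le\tau_p$, and with arbitrarily small residual and boundary values in the maximum norm. For every $I$-rich class,

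$$\inf\mathcal L\le\lambda_2\tau_p\qquad(p\ge4). \tag{14}$$

Since $J\ge(p-5)/2$ and $R\ge4$, (8) gives $\tau_p\le C2^{-p}$.

**Step 3: small loss forces a large error.** Take any model of width $p$ with $\mathcal L_{data}\le\Gamma\tau_p$, and let

$$V=\operatorname{span}\{t_1,\dots,t_p,1,h\}.$$

By (12), $\dim V\le n+7$. Each $\varphi_i$ with $i\le n$ is the profile of one retained medium, of some level $j\le J$. Solve (7) for $\varphi_i$ and replace $u$ by its prediction $\hat u$. This gives $v_i\in V$ with

$$\|v_i-\varphi_i\|_m=\|\hat u-u\|_m/a_j.$$

By (13) and (8),

$$\frac R2E_{J+1}\sum_{i\le n}\|v_i-\varphi_i\|_m^2\le\mathcal L_{data}\le200\,\Gamma E_{J+1}.$$

By (4), the hypotheses of Lemma 2 hold, and Lemma 3 gives $\mathrm{Err}_m\ge1-\eta$.

For $p\ge4$, (14) shows that every $\Gamma$-minimizer has $\mathcal L_{data}\le\Gamma\tau_p$. For $p<4$, we have $n=0$, so Lemma 3 applies to every model.

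**Step 4: $\Gamma$-minimizers exist.** Here we use admissibility at width $p+8$. Suppose that a model of width $p$ had $\mathcal L_{data}\le\tau_{p+8}$. By (12), at least $p+3$ media are retained at width $p+8$. The estimate in Step 3 and the first part of Lemma 2 would give $p+3$ independent functions in $V$. This contradicts $\dim V\le p+2$.

Thus $\inf\mathcal L\ge\lambda_2\tau_{p+8}>0$. The infimum is finite, since the class contains constant predictions. As $\Gamma>1$, a $\Gamma$-minimizer exists. ∎

### A.6 Proof of Theorem 2

Let $\mu'$ and $m$ be the two empirical measures. It suffices to show that, with probability at least $1-\delta$, they are admissible at widths $p$ and $p+8$, and that the grid distinguishes all pressures of $\operatorname{supp}\mu$. The proof in A.5 then applies. It covers all collocation points because Step 2 controls the residual in the maximum norm. Constants below may depend on $\mu$, and the first two arguments are used at both widths.

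*Samples.* The average of $N$ independent, identically distributed $[0,1]$-valued variables with mean $\pi$ lies in $[\pi/2,2\pi]$, except with probability $2e^{-N\pi/8}$ (the Chernoff bound). Apply this to the indicator of each retained medium. Apply it also to $\mathbf 1[j>J]\,a_j^2/a_{J+1}^2$, where $j$ is the level of the sample. This last variable has mean in $[\pi_{J+1},4\pi_{J+1}]$. There are $O(p)$ variables, and all their means are at least $c/p^2$. A union bound gives (13).

*Regularity.* Each event in (R1), and each event fixing a value of $(X,Z)$ in (R2), is the intersection of one of finitely many fixed sets with at most $\max(T,2)$ half-spaces in $(\varphi_1,\dots,\varphi_n)$. Together with the events in (R3), these form a class of VC dimension at most $Cp$.

For a class of VC dimension $d$, all empirical probabilities are within $C\sqrt{(d+\log(1/\delta'))/L}$ of the true ones, with probability at least $1-\delta'$. This is the VC theorem (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality. The pair $(X,Z)$ takes at most $2^{Q+T}$ values, a number independent of $p$. Lemma 1 and the bound on $L$ therefore make $m$ $(n,\beta)$-regular.

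*Separation.* The rare pressures and $2h$ are distinct analytic functions, and there are countably many. Almost surely, the first grid point already distinguishes them. Two common pressures differ on a nonempty open set. For large $R$ and $\nu$, the set $\{\theta>1\}$ is nonempty, and on it every common pressure is at least $\bar\rho_1h/2>3h$, while all other pressures are at most $3h$. So the grid only has to meet a fixed finite family of nonempty open sets. This fails with probability at most $Ce^{-cL}$.

Enlarging the constant in the theorem makes the total failure probability at most $\delta$. ∎

### A.7 Proof of Proposition 2

**Part 1.** Take two distinct media among the rare ones and the constant $1/2$, to which we assign level $\infty$. Let $j$ be the smaller level. Then $\|\sigma-\sigma'\|_\infty\le CR^{-3j}$. By (7), $u-u'=a(w-y)$ for some $a\ge a_j$, some $y\in\mathbb R$ and some $w\in\bigcup_n\mathcal W_n$. Property (R1) gives

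$$\|u-u'\|_{L^2(\Omega)}\ge\kappa a_j/2\ge cR^{-4j},$$

which proves the estimate for such pairs. The finitely many common pressures are isolated in $L^2(\Omega)$, so the remaining pairs are covered by enlarging $C$.

**Part 2.** Let $p\ge2Q+2$ and $J'=\lfloor p/2\rfloor-1$. Use as trunk functions $1$, $h$, the true pressures and logits of the common media, and the rare profiles of level at most $J'$. These are $2J'+2\le p$ functions. Predict the truth up to level $J'$, and $(2h,1/2)$ beyond it.

The physics loss is zero, and $\mathcal L_{data}+\mathcal L_s\le CR^{-6J'}$. By the argument of Step 2, the infimum of the supervised loss over any $I$-rich class is at most $C\lambda_2R^{-6J'}$. Every $\Gamma$-minimizer therefore has $\mathcal L_s\le C\Gamma R^{-6J'}$. Since $\sigma\ge1/R$ on the support,

$$\mathrm{Err}_m\le R\,\mathcal L_s^{1/2}\le C'2^{-p}.\qquad∎$$
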